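# A Short Proof of the Implicit Bias of Steepest Descent on Multiclass Nonseparable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) recently proved that steepest descent on the softmax cross-entropy, for any norm and any dataset, maximizes the margin on the class comparisons that can be separated, at an inverse-logarithmic rate. We give a short, self-contained proof. We write the excess risk as a relative entropy and show that it equals the softmax mass on the separable comparisons, up to an error quadratic in the gradient norm. This one estimate yields the rates for the risk, the bounded component, and the margin. The proof also needs less from the step sizes: the margin converges for every admissible schedule that tends to zero. Finally, we give a shorter construction for the accompanying counterexample to directional convergence.

## 1 Introduction

When the logistic risk has no minimizer, the iterates of a descent method escape to infinity, and their direction determines the classifier that is learned. On separable data, gradient descent finds the Euclidean max-margin direction (Soudry et al., 2018), and steepest descent maximizes the margin in its own norm (Gunasekar et al., 2018). On binary nonseparable data, the gradient descent iterates split into a convergent part and an escaping part, and the latter maximizes the margin on the separable examples (Ji & Telgarsky, 2019).

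Anonymous (2026), cited below as [A], treats many classes, arbitrary norms, and nonseparable data together. Its main result, Theorem 5.2, states that the normalized margin of the escaping part is within $O(1/\log\sum_{j<t}\eta_j)$ of the maximum, under a summability condition on the step sizes $\eta_j$.

The proof in [A, Appendices D–F] is the only one we know. It introduces a reduced risk, proves its coercivity with a recession function, and proves its local strong convexity with a Hessian computation. It then differentiates the residual risk, derives two separate lower bounds on the gradient, and sums the resulting errors by an integral comparison. We replace these steps with two short lemmas about the softmax probabilities. No result of [A] is used in our proofs. Our contributions are as follows.

- **Decomposition from a limit point.** One limit point of the softmax probabilities identifies the separable comparisons, the escaping subspace, the finite optimum, and the infimum of the risk (Section 3).
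- **One error bound.** Testing the gradient in two directions gives a single estimate, from which the risk and bounded-component rates follow (Section 4).
- **Margin convergence.** The same estimate and a telescoping sum prove the main theorem, under a weaker condition on the step sizes (Section 5).
- **Failure of directional convergence.** A norm generated by one explicit curve gives the counterexample of [A, Theorem 6.3], together with an asymptotic formula for the direction (Section 6).

All results hold for every choice among steepest directions.

## 2 Setup

We write $[n]=\{1,\dots,n\}$. Inner products and orthogonal complements are Frobenius. Fix a norm $\|\cdot\|$ on $\mathbb R^{K\times D}$, with dual norm $\|\cdot\|_*$. The notation $a\lesssim b$ means $a\le Cb$, where $C>0$ depends only on the data, the norm, and the constant $\beta$ below.

**Multiclass classification.** The data are $(x_i,y_i)\in\mathbb R^D\times[K]$ for $i\in[N]$. For a matrix $W$ with rows $w_c^\top$ and every pair $(i,c)\in[N]\times[K]$, including $c=y_i$, define
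$$
\Delta_{ic}(W)=(w_c-w_{y_i})^\top x_i,\qquad
p_{ic}(W)=\frac{e^{\Delta_{ic}(W)}}{\sum_{c'}e^{\Delta_{ic'}(W)}},\qquad
R(W)=-\frac1N\sum_i\log p_{iy_i}(W).
$$
These are the score gaps, the softmax probabilities, and the risk. They satisfy
$$
\Delta_{ic}(W)=\log\frac{p_{ic}(W)}{p_{iy_i}(W)},\qquad
\langle\nabla R(W),H\rangle=\frac1N\sum_{i,c}p_{ic}(W)\Delta_{ic}(H). \tag{1}
$$
Put $R_\star=\inf R$, $\delta(W)=R(W)-R_\star$, and $g(W)=\|\nabla R(W)\|_*$. By (1), $g$ is bounded.

The second derivative of $R$ along $H$ is an average of variances of the gaps $\Delta_{ic}(H)$, so it is at most a constant times $\|H\|^2$. Fix any $\beta>0$ such that, for all $W$ and $H$,
$$
R(W+H)\le R(W)+\langle\nabla R(W),H\rangle+\tfrac\beta2\|H\|^2.
$$

**Steepest descent.** Let $\mathcal F(G)=\arg\max_{\|H\|\le1}\langle G,H\rangle$. With $g_t=g(W_t)$, the iteration is
$$
W_0=0,\qquad W_{t+1}=W_t-\eta_tg_tS_t,\qquad S_t\in\mathcal F(\nabla R(W_t)).
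$$
Throughout, the step sizes satisfy the basic assumption of [A, Assumption 4.1]:
$$
0<\eta_t\le1/\beta,\qquad T_t:=\sum_{j<t}\eta_j\to\infty. \tag{2}
$$
With $\delta_t=\delta(W_t)$, smoothness gives
$$
\delta_t-\delta_{t+1}\ge\eta_t\Big(1-\frac{\beta\eta_t}2\Big)g_t^2\ge\frac{\eta_tg_t^2}2,
\qquad\text{hence}\qquad
\sum_t\eta_tg_t^2\le2\delta_0. \tag{3}
$$
In particular $R(W_t)\le R(0)=\log K$, and so $p_{iy_i}(W_t)\ge K^{-N}$.

## 3 Decomposition of parameter space

### 3.1 Subspace decomposition

We recall the definitions from [A] that are needed to state the theorem. Let $\mathcal S$ be the common kernel of the gaps $\Delta_{ic}$, and let $\mathcal Z$ be the span of the sets $\mathcal F(G)$ over $G\in\mathcal S^\perp\setminus\{0\}$. Gradients lie in $\mathcal S^\perp$ by (1), so every iterate lies in $\mathcal Z$. This is the only property of $\mathcal Z$ that we use. Set
$$
\mathcal C=\{U\in\mathcal Z:\Delta_{ic}(U)\le0\text{ for all }(i,c)\},\qquad
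\mathcal M=\operatorname{span}\mathcal C,\qquad
\mathcal E=\mathcal Z\cap\mathcal M^\perp.
$$
Then $W_t=U_t+V_t$, with *escaping component* $U_t\in\mathcal M$ and *bounded component* $V_t\in\mathcal E$.

The set $\mathcal J_\star$ of *inactive* pairs consists of those $(i,c)$ with $\Delta_{ic}(U)<0$ for some $U\in\mathcal C$. The remaining pairs, including every $(i,y_i)$, form the *active* set $\mathcal A$. When $\mathcal J_\star\ne\varnothing$, define the margin and its maximum by
$$
\gamma(U)=\min_{(i,c)\in\mathcal J_\star}\{-\Delta_{ic}(U)\},\qquad
\gamma_\star=\max_{U\in\mathcal M,\ \|U\|\le1}\gamma(U),
$$
and let $U_\star$ be any maximizer.

### 3.2 Active pairs and soft labels

The labels can be replaced by probability vectors supported on the active pairs without changing the risk.

**Lemma 3.1 (Soft labels).** *There are probability vectors $(q_{ic})_{c\in[K]}$, one for each $i\in[N]$, and a matrix $V_\star\in\mathcal E$ with the following properties.*

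*(i) The support of $q$ is $\mathcal A$, and $\sum_{i,c}q_{ic}\Delta_{ic}(H)=0$ for every $H$.*

*(ii) $\mathcal M=\{U\in\mathcal Z:\Delta_{ic}(U)=0\text{ on }\mathcal A\}$, and $\gamma_\star>0$ if $\mathcal J_\star\ne\varnothing$.*

*(iii) $\Delta_{ic}(V_\star)=\log(q_{ic}/q_{iy_i})$ on $\mathcal A$.*

*(iv) $N\delta(W)=\sum_{\mathcal A}q_{ic}\log\big(q_{ic}/p_{ic}(W)\big)$ for every $W$.*

*Proof.* Fix one steepest descent trajectory. By (2) and (3), $g_t\to0$ along a subsequence. Pass to a further subsequence on which $p(W_t)$ converges, and call the limit $q$. All limits in this proof are taken along this subsequence. We have $q_{iy_i}\ge K^{-N}$, and (1) gives $\sum_{i,c} q_{ic}\Delta_{ic}\equiv0$.

Let $\mathcal A'$ be the support of $q$, and let $\mathcal M'=\{U\in\mathcal Z:\Delta_{ic}(U)=0\text{ on }\mathcal A'\}$. For $U\in\mathcal C$, the terms $q_{ic}\Delta_{ic}(U)$ are nonpositive and sum to zero. Hence $\mathcal C\subseteq\mathcal M'$ and $\mathcal A'\subseteq\mathcal A$.

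For the converse, write $W_t=U_t'+V_t'$ with $U_t'\in\mathcal M'$ and $V_t'\in\mathcal Z\cap(\mathcal M')^\perp$. By (1), $\Delta_{ic}(W_t)$ tends to $\log(q_{ic}/q_{iy_i})$ on $\mathcal A'$ and to $-\infty$ off $\mathcal A'$. The linear map $(\Delta_{ic})_{(i,c)\in\mathcal A'}$ vanishes on $\mathcal M'$ and is injective on $\mathcal Z\cap(\mathcal M')^\perp$. Therefore $V_t'$ converges to some $V_\star$.

It follows that, for a large enough $t$, the matrix $\widehat U=U_t'$ has zero gaps on $\mathcal A'$ and negative gaps elsewhere. Thus $\widehat U\in\mathcal C$ and $\mathcal A'=\mathcal A$, and $\gamma_\star>0$ if $\mathcal J_\star\neq\varnothing$. Every $U\in\mathcal M'$ satisfies $U+s\widehat U\in\mathcal C$ for large $s$, so $\mathcal M'=\mathcal M$. This proves (i)–(iii).

Finally, (1) and (i) give $NR(W)=-\sum_{\mathcal A}q_{ic}\log p_{ic}(W)$. This is at least $-\sum_{\mathcal A}q_{ic}\log q_{ic}$, because relative entropy is nonnegative, and it tends to that value along our subsequence. That value is therefore $NR_\star$, which proves (iv). □

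From now on $q$ and $V_\star$ are fixed, and the trajectory is again arbitrary.

## 4 Risk convergence

Let
$$
\zeta(W)=\frac1N\sum_{(i,c)\in\mathcal J_\star}p_{ic}(W)
$$
be the average softmax mass on the inactive pairs. If $\mathcal J_\star\ne\varnothing$, then (1) and Lemma 3.1(ii) give
$$
g(W)\ge-\langle\nabla R(W),U_\star\rangle\ge\gamma_\star\zeta(W). \tag{4}
$$
Otherwise $\zeta=0$. In both cases $\zeta\lesssim g$. The next lemma shows that $\zeta$ accounts for the excess risk up to second order in $g$.

**Lemma 4.1 (Error bound).** *Let $W=U+V$ with $U\in\mathcal M$, $V\in\mathcal E$, and $R(W)\le\log K$. Then*
$$
\|V-V_\star\|^2\ \lesssim\ \delta(W)-\zeta(W)\ \lesssim\ g(W)^2. \tag{5}
$$
*In particular, $\zeta(W)\le\delta(W)$.*

*Proof.* We omit the argument $W$. Set
$$
H=V-V_\star,\qquad
\ell_{ic}=\Delta_{ic}(H)+\log\frac{p_{iy_i}}{q_{iy_i}},\qquad
r=\max_{\mathcal A}|\ell_{ic}|.
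$$
By Lemma 3.1(ii), $\max_{\mathcal A}|\Delta_{ic}(\cdot)|$ is a norm on $\mathcal E$. Since $\Delta_{ic}(H)=\ell_{ic}-\ell_{iy_i}$, we obtain $\|H\|\lesssim r$. Consequently $|\ell_{ic}|\lesssim r$ for all pairs, active or not.

On $\mathcal A$, equation (1) and Lemma 3.1(ii)–(iii) give $p_{ic}=q_{ic}e^{\ell_{ic}}$. We have $N\delta=-\sum_{\mathcal A}q_{ic}\ell_{ic}$ by Lemma 3.1(iv), and $N\zeta=\sum_{\mathcal A}(q_{ic}-p_{ic})$. Subtracting,
$$
N(\delta-\zeta)=\sum_{\mathcal A}q_{ic}\big(e^{\ell_{ic}}-1-\ell_{ic}\big). \tag{6}
$$
The function $e^s-1-s$ is nonnegative and tends to infinity with $|s|$. As $\delta\le\log K$, equation (6) gives $r\lesssim1$. On a bounded interval this function is at least a positive multiple of $s^2$, so $r^2\lesssim\delta-\zeta$.

For the upper bound, apply $e^s-1-s\le(e^s-1)s$ in (6):
$$
N(\delta-\zeta)\le\sum_{\mathcal A}(p_{ic}-q_{ic})\ell_{ic}
=N\langle\nabla R(W),H\rangle-\sum_{\mathcal J_\star}p_{ic}\ell_{ic}
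\lesssim(g+\zeta)r\lesssim gr.
$$
To check the equality, sum $(p_{ic}-q_{ic})\ell_{ic}$ over all pairs. The terms $\log(p_{iy_i}/q_{iy_i})$ cancel because $\sum_c(p_{ic}-q_{ic})=0$. What remains is $N\langle\nabla R(W),H\rangle$, by (1) and Lemma 3.1(i).

We have shown $\|H\|^2\lesssim r^2\lesssim\delta-\zeta\lesssim gr$. Hence $r\lesssim g$, and (5) follows. □

**Theorem 4.2 (Risk and bounded-component convergence).** *There are constants $\kappa,\lambda>0$, independent of the step sizes, such that*
$$
\delta_t\le
\begin{cases}
\big(\delta_0^{-1}+\kappa^2T_t/2\big)^{-1},&\mathcal J_\star\ne\varnothing,\\[2pt]
\delta_0e^{-\lambda T_t},&\mathcal J_\star=\varnothing,
\end{cases}
\qquad\text{and}\qquad
\|V_t-V_\star\|^2\le\frac2\lambda\,\delta_t.
$$

These are the rates of [A, Theorem 4.3].

*Proof.* The last inequality follows from (5) for small enough $\lambda$.

Suppose $\mathcal J_\star\ne\varnothing$. Then $\delta_t\ge\zeta(W_t)>0$. Since $g$ is bounded, (4) and (5) give $\kappa\delta_t\le g_t$ for some $\kappa>0$. By (3),
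$$
\frac1{\delta_{t+1}}-\frac1{\delta_t}\ge\frac{\delta_t-\delta_{t+1}}{\delta_t^2}\ge\frac{\kappa^2\eta_t}2,
$$
and we sum over $t$.

If $\mathcal J_\star=\varnothing$, then (5) gives $2\lambda\delta_t\le g_t^2$ for small enough $\lambda$. By (3), $\delta_{t+1}\le(1-\lambda\eta_t)\delta_t\le e^{-\lambda\eta_t}\delta_t$. □

**Relation to the reduced risk.** In [A], $V_\star$ is the minimizer on $\mathcal E$ of $R_0(V)=\frac1N\sum_i\log\sum_{c:(i,c)\in\mathcal A}e^{\Delta_{ic}(V)}$. This is our $V_\star$. Indeed, $R_0(V)=\lim_{s\to\infty}R(V+s\widehat U)\ge R_\star$, with equality at $V_\star$ because $p(V_\star+s\widehat U)\to q$.

One may also take $\lambda$, as [A] does, to be any strong-convexity modulus of $R_0$ on $\{R_0\le\log K\}$. Since $R_0(V)\le R(U+V)$, with equality if $\mathcal J_\star=\varnothing$, such a modulus satisfies both inequalities required of $\lambda$ above.

## 5 Margin convergence

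In this section $\mathcal J_\star\ne\varnothing$. We measure the cost of taking discrete steps by
$$
\Theta_t=\sum_{j=1}^{t-1}\frac{\eta_j^2}{T_j}.
$$

**Theorem 5.1 (Margin convergence).** *For every schedule satisfying (2), $\|U_t\|\to\infty$. Moreover, for all sufficiently large $t$,*
$$
0\le\gamma_\star-\frac{\gamma(U_t)}{\|U_t\|}\lesssim\frac{1+\Theta_t}{\log T_t}. \tag{7}
$$
*The right side is $O(1/\log T_t)$ if $\sum_{j\ge1}\eta_j^2/T_j<\infty$. It tends to zero whenever $\eta_t\to0$.*

Theorem 5.2 of [A] assumes $\sum_{j\ge1}\eta_j^2/\sqrt{T_j}<\infty$. Since $T_j\to\infty$, that theorem is a special case. For $\eta_t\asymp t^{-a}$, its range $1/3<a\le1$ becomes $0<a\le1$.

*Proof.* By (4) and (5), $\gamma_\star\delta_t\le g_t(1+Cg_t)$ for a constant $C>0$. Using $1/(1+x)\ge1-x$ for $x\ge 0$, we obtain the first inequality below. The second is the AM–GM inequality.
$$
\gamma_\star g_t\le\frac{g_t^2}{\delta_t}+C\gamma_\star g_t^2,\qquad
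2\gamma_\star g_t\le\frac{g_t^2}{\delta_t}+\gamma_\star^2\delta_t.
$$
Add them with the nonnegative weights $\eta_t(1-\beta\eta_t)$ and $\beta\eta_t^2/2$. The coefficient of $g_t^2/\delta_t$ becomes $\eta_t(1-\beta\eta_t/2)$, exactly as in (3). Since $(\delta_t-\delta_{t+1})/\delta_t\le\log(\delta_t/\delta_{t+1})$, we get
$$
\gamma_\star\eta_tg_t\le\log\frac{\delta_t}{\delta_{t+1}}+C\gamma_\star\eta_tg_t^2+\frac{\beta\gamma_\star^2}2\eta_t^2\delta_t.
$$
Now sum over time, noting that $\eta_tg_t=\|W_{t+1}-W_t\|$. The first term telescopes, and the second is summable by (3). For the third, Theorem 4.2 gives $\delta_j\lesssim1/T_j$ for $j\ge1$. Hence
$$
\gamma_\star\|W_t\|\le\log(1/\delta_t)+O(1+\Theta_t). \tag{8}
$$

For an inactive pair, $p_{ic}(W_t)\le N\zeta(W_t)\le N\delta_t$ and $p_{iy_i}(W_t)\ge K^{-N}$. So (1) gives $-\Delta_{ic}(W_t)\ge\log(1/\delta_t)-O(1)$. Since $V_t$ is bounded by Theorem 4.2, we may replace $W_t$ by $U_t$ here and in (8). Together with the definition of $\gamma_\star$, this yields
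$$
\log\frac1{\delta_t}-O(1)\ \le\ \gamma(U_t)\ \le\ \gamma_\star\|U_t\|\ \le\ \log\frac1{\delta_t}+O(1+\Theta_t).
$$
Thus $0\le\gamma_\star\|U_t\|-\gamma(U_t)\lesssim1+\Theta_t$. Also $\gamma_\star\|U_t\|\ge\log T_t-O(1)\to\infty$, because $\delta_t\lesssim1/T_t$. Dividing proves (7).

Finally, $\eta_j/T_j\le1$ for large $j$, and then $\eta_j^2/T_j\le2\eta_j\log(T_{j+1}/T_j)$. If $\eta_j\to0$, summing gives $\Theta_t=o(\log T_t)$. □

**Constant steps.** For $\eta_t=\eta$ we have $\Theta_t\sim\eta\log t$, so the margin gap in (7) has limit superior $O(\eta)$. Some gap can persist, as [A, Proposition G.1] shows.

### 5.1 Strict convexity and directional convergence

For $r\in[0,2]$, let $\omega(r)$ be the minimum of $1-\|(H+H')/2\|$ over unit vectors $H,H'\in\mathcal M$ with $\|H-H'\|\ge r$. This modulus is nondecreasing. If the norm is strictly convex on $\mathcal M$, compactness gives $\omega(r)>0$ for $r>0$.

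**Corollary 5.2 (Directional convergence).** *Suppose the norm is strictly convex on $\mathcal M$. Then $U_\star$ is unique, and for large $t$,*
$$
\omega\left(\left\|\frac{U_t}{\|U_t\|}-U_\star\right\|\right)\le\frac{\gamma_\star-\gamma(U_t)/\|U_t\|}{2\gamma_\star}.
$$
*If $\eta_t\to0$, both $U_t/\|U_t\|$ and $W_t/\|W_t\|$ converge to $U_\star$. If $\Theta_t$ is bounded and $\omega(r)\gtrsim r^k$ for some $k\ge2$, both errors are $O((\log T_t)^{-1/k})$.*

The midpoint argument of [A, Theorem 5.3] applies unchanged, and we include it for completeness.

*Proof.* For a unit vector $H\in\mathcal M$, concavity of $\gamma$ gives
$$
\gamma_\star\left\|\frac{H+U_\star}2\right\|\ge\gamma\left(\frac{H+U_\star}2\right)\ge\frac{\gamma(H)+\gamma_\star}2.
$$
Hence $\omega(\|H-U_\star\|)\le(\gamma_\star-\gamma(H))/(2\gamma_\star)$. Taking $H$ to be a maximizer proves uniqueness. Taking $H=U_t/\|U_t\|$ and applying Theorem 5.1 proves the claims about $U_t$. The normalizations of $W_t$ and $U_t$ differ by at most $2\|V_t\|/\|U_t\|=O(1/\log T_t)$. □

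## 6 Directional convergence can fail

This section is independent of Sections 3–5. Fix $m\ge7$ and take the separable binary dataset of [A, Section 6.2]:
$$
(e_1,+1),\quad(2e_1+e_2,+1),\quad(me_1+e_3,+1),\quad(-me_1+e_3,-1).
$$
At $w=(x,y,z)\in\mathbb R^3$, the signed scores are $(a_1,a_2,a_3,a_4)=(x,\ 2x+y,\ mx+z,\ mx-z)$. The margin is $\min_k a_k$, and the risk is $R(w)=\frac14\sum_k\log(1+e^{-a_k})$. Write
$$
\Sigma=\{(1,1,u):|u|\le1/4\},\qquad L_t=\sum_{j<t}\eta_jg_j.
$$

**Theorem 6.1 (Directional nonconvergence).** *There is a norm on $\mathbb R^3$ with max-margin set $\Sigma$ and the following property. For all bounded positive step sizes with divergent sum, steepest descent from $w_0=0$ satisfies $L_t\to\infty$ and*
$$
\frac{w_t}{\|w_t\|}=\Big(1,\ 1,\ \tfrac14\sin\log\log L_t\Big)+o(1). \tag{9}
$$
*The accumulation set of $w_t/\|w_t\|$ is all of $\Sigma$. The risk tends to zero, and the normalized margin tends to its maximum.*

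This contains [A, Theorem 6.3], which takes $\eta_t=\eta_0/(t+1)$. The idea of steering the updates through slowly oscillating boundary points comes from there. We use a curve in place of a sequence of vertices, so the steepest direction can be found by completing a square. No thresholds or crossing times are needed.

*Proof.* **The norm.** Let
$$
\Gamma=\Sigma\cup\Big\{\Big(1-\frac{s^2}2,\ 1+s,\ \frac14\sin\log\log\log\frac1s\Big):0<s\le\frac14\Big\}.
$$
This set is compact and spans $\mathbb R^3$, so $\mathbb B=\operatorname{conv}(\Gamma\cup-\Gamma)$ is the unit ball of a norm. On $\mathbb B$ we have $x\le1$, with equality exactly on $\Sigma$. The margin is at most $x$ and equals $1$ on $\Sigma$. Thus $\Sigma$ consists of unit vectors and is the max-margin set.

**The gradient.** With $\sigma_k=1/(1+e^{a_k})$,
$$
-4\nabla R(w)=(\sigma_1+2\sigma_2+m\sigma_3+m\sigma_4,\ \ \sigma_2,\ \ \sigma_3-\sigma_4).
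$$
This never vanishes. If $L_t$ were bounded, $w_t$ would converge and $g_t$ would have a positive limit, forcing $\sum_t\eta_t<\infty$. So $L_t\to\infty$.

The vector $-\nabla R(w_t)$ is a positive multiple of $(1,\varepsilon_t,\xi_t)$, where $\varepsilon_t>0$ and $|\xi_t|\le1/m$. This linear functional is positive on $\Gamma$. Hence the update direction $d_t=-S_t$ is a convex combination of its maximizers on $\Gamma$. In particular, for $t\ge1$,
$$
w_t/L_t\in\operatorname{conv}\Gamma\subseteq[\tfrac{31}{32},1]\times[1,\tfrac54]\times[-\tfrac14,\tfrac14].
$$
Writing $w_t=(x_t,y_t,z_t)$, we get $L_t\le x_t+y_t\le\frac94L_t$ and $mx_t\pm z_t\ge x_t+5L_t$. All four scores are therefore at least $x_t\ge0$. So $\sigma_k\asymp e^{-a_k}$, and the first coordinate of $-\nabla R(w_t)$ has order $e^{-x_t}$. It follows that
$$
\varepsilon_t\asymp e^{-x_t-y_t}\to0,\qquad|\xi_t|\lesssim e^{-5L_t}=o(\varepsilon_t^2).
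$$

**The steepest direction.** Every point of $\Gamma$ has the form $(1-s^2/2,1+s,u)$ with $0\le s\le1/4$ and $|u|\le1/4$. At this point the functional equals
$$
1+\varepsilon_t+\tfrac12\varepsilon_t^2-\tfrac12(s-\varepsilon_t)^2+\xi_tu.
$$
For large $t$, comparison with the point $s=\varepsilon_t$ shows that every maximizer has $(s-\varepsilon_t)^2\le|\xi_t|=o(\varepsilon_t^2)$. So $s>0$ and $\log(1/s)\asymp L_t$, uniformly over the maximizers. Taking two more logarithms gives $\log\log\log(1/s)=\log\log L_t+o(1)$. Therefore
$$
d_t=f(L_t)+o(1),\qquad f(L):=\big(1,1,\tfrac14\sin\log\log L\big).
$$

**Summation.** Let $F(L)=Lf(L)$. As $L\to\infty$, we have $F'(L)=f(L)+o(1)$ and $f'(L)\to0$. The increments $L_{t+1}-L_t=\eta_tg_t$ are bounded, so
$$
w_{t+1}-w_t=(L_{t+1}-L_t)\,d_t=F(L_{t+1})-F(L_t)+o(L_{t+1}-L_t).
$$
Summing gives $w_t=L_tf(L_t)+o(L_t)$. Since $f(L_t)\in\Sigma$ has norm one and margin one, this proves (9) and the claims about the risk and the margin. Finally, $\log\log L_t$ tends to infinity with increments tending to zero, so its sine accumulates at every point of $[-1,1]$. □

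## 7 Related work

**Separable linear classification.** Comparing the logarithm of the risk with the length of the path is the standard route to margin bounds for boosting and steepest descent (Telgarsky, 2013; Gunasekar et al., 2018; Nacson et al., 2019). Inequality (4) is the usual bound of the gradient by the margin from that literature. Fan et al. (2025) treat normalized steepest descent on separable multiclass data.

**Nonseparable classification.** The closest work is [A]. From it we keep the decomposition, the use of (4), the recursion for $1/\delta_t$, and the final comparison of the margin with $\log(1/\delta_t)$.

For binary boosting, Mukherjee et al. (2013) and Telgarsky (2012) split the examples into a separable part and a finite-margin part, and prove $O(1/t)$ risk rates. Our construction of $\widehat U$, which removes a bounded part from a minimizing sequence, follows the idea of the decomposition lemma of Mukherjee et al. Telgarsky identifies the finite-margin part with the support of the dual optimum and bounds dual distances by the gradient norm, a precursor of Lemma 4.1. Telgarsky (2013) and Ji & Telgarsky (2019) study margins on the separable part.

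**Soft labels and relative entropy.** The ideas in Lemma 3.1 are classical. The limit $q$ is the maximum likelihood estimate in the completion of an exponential family (Barndorff-Nielsen, 1978; Eck & Geyer, 2018). Part (iv) is a form of the Pythagorean identity for relative entropy (Csiszár, 1975). Collins et al. (2002) use that identity and limit points of the dual iterates to prove convergence for logistic regression.

Thrampoulidis (2024) analyzes gradient descent for given sparse soft labels, under compatibility and separability assumptions. Lemma 3.1 shows that the labels $q$ satisfy those assumptions for every dataset.

## 8 Discussion

The simplification comes from identity (6) and the error bound it gives,
$$
\delta\le g/\gamma_\star+O(g^2).
$$
The linear term carries the exact margin constant. The quadratic term costs only $\sum_t\eta_tg_t^2$, which descent already bounds. One estimate therefore serves for both the risk and the margin, and the weighted sum in Section 5 weakens the step-size condition without further work. We have not optimized the dependence of the constants on the data.

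For constant steps, our bound on the limiting margin gap is $O(\eta)$, while the example in [A, Appendix G] gives a lower bound of order $\eta^2$. We do not know the sharp order.
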